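# Iterated-Logarithm Bounds for Online Multi-Period Routing with Appointments

Claude

*Autonomous unpublished manuscript*

**Abstract**

In multi-period routing with appointments, every customer must immediately be given a technician and one of the next $\delta$ days. The tours are optimized later. We study how short the longest tour can be kept when $m$ technicians start from their own depots in a metric space. For a single depot, the best competitive ratio known to us was $2\delta-1$.

We give deterministic algorithms with a constant ratio for one depot in any metric space, and for any number of depots in the Euclidean plane. In general no constant is possible: for every $\delta$, randomized algorithms have ratio $\Omega(\log^* m)$ in the worst metric space. Our main result is a deterministic algorithm for arbitrary metric spaces whose ratio is $2^{O(\log^* m)}$ if $\delta\ge\log m$, and at most $(\log\log m)^{2+o(1)}$ for every $\delta$. This last algorithm solves a linear program of exponential size.

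## 1 Introduction

A service company that makes appointments decides in two stages. While a customer is on the phone, it has to name a day and a technician. Only later, when the list for that day is complete, does it plan the route. How much is lost by making the first decision online?

Hiller et al. [11] use this application to motivate their study of the Dynamic Multi-Period Routing Problem of Angelelli et al. [1], in which the total distance is minimized. For that objective the loss is at most a factor of 2: collect the customers of $\delta$ days and serve them all on one day [10]. A company cannot work like this, since a working day has limited length. We therefore minimize the length of the longest tour. Now the work must be spread over days and technicians, although it is not yet known which customers will lie on a common route.

**Related work** Heinz et al. [10] introduced this problem, for one depot, as the min-max Online Target Date Assignment Problem with the TSP as downstream problem. They proved a deterministic lower bound of 2 and an upper bound of $2\delta-1$. We know of no later improvement. Offline, constant factors are obtained by cutting a tour or tree into pieces [8] and matching the pieces to depots [7].

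Both steps meet logarithmic barriers online. A tree whose edges are fixed online loses $\Theta(\log n)$ on $n$ customers [12]; see [4] for recent work on fixing the order of a tour online. Assigning unit jobs to prescribed sets of machines loses $\Theta(\log m)$ [3]. Extra capacity gives a constant ratio for the *total* distance between jobs and depots [13], but the natural algorithms remain linear for the *largest* distance [2].

**Our results** Table 1 lists our bounds. There are three ingredients.

1. An online rule cuts the customers into classes with short tours, and locally uses only a constant factor more classes than necessary.
2. These classes are dispatched to depots. Here we exploit that a class may go to a depot somewhat farther away than the one used by the optimum. This freedom lowers the loss from $\log m$ to $2^{O(\log^* m)}$ when $\delta\ge\log m$.
3. A lower bound shows that the iterated logarithm is not an artifact.

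| depots | metric space | window | lower bound | upper bound |
|---|---|---|---|---|
| 1 | arbitrary | any $\delta$ | 2 [10] | $2\delta-1$ [10], $O(1)$ |
| $m$ | Euclidean plane | any $\delta$ | – | $O(1)$ |
| $m$ | arbitrary | $\delta\ge\log m$ | $\Omega(\log^* m)$ | $2^{O(\log^* m)}$ |
| $m$ | arbitrary | any $\delta$ | $\Omega(\log^* m)$ | $(\log\log m)^{2+o(1)}$ |

Table 1: Competitive ratios for the longest tour. Entries without a reference are proved here. The new lower bounds hold for randomized algorithms, and all upper bounds are deterministic.

For $\delta\ge\log m$ the optimal ratio is thus unbounded, but grows more slowly than $\log\log\cdots\log m$ for any fixed number of logarithms. Our constants are large and have not been optimized.

Several tools are borrowed. The cells of Section 4.1 resemble the cores of Schul [17] and are analyzed by moat packing [9]. The labels of Section 4.3 adapt the deterministic coin tossing of Cole and Vishkin [6]. Minimax arguments for online load balancing appear in [14], and our rounding uses a pessimistic estimator [16]. The lower bound combines the random halving of [3] with a stepping-up construction in the spirit of Linial [15].

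Section 2 defines the problem, Section 3 proves the lower bound, and Section 4 presents the algorithms.

## 2 Problem definition and preliminaries

Let $(X,d)$ be a metric space with a known set $V\subseteq X$ of $m$ depots, each with one technician. Let $\delta\ge1$ be an integer. Customers are points of $X$ and arrive one at a time, with nondecreasing release days. A customer released on day $t$ must be assigned, immediately and irrevocably, to a depot and to a day in $\{t+1,\dots,t+\delta\}$.

For each depot and day, consider a shortest closed tour through the depot and the customers assigned to it on that day. The cost of an assignment is the length of the longest such tour.

Logarithms are to base 2 and $\log^+x=\max\{0,\log x\}$. We write $\log^* m$ for the number of times the logarithm must be applied to $m$ to reach a value of at most 1.

### 2.1 Online algorithms and competitive analysis

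Let OPT be the least cost of an assignment made with knowledge of all customers. An algorithm is *$c$-competitive* if its expected cost is at most $c\cdot\mathrm{OPT}$ on every input fixed in advance. We use Yao's Principle [5] in the following form. If a distribution on inputs with $\mathrm{OPT}\le\alpha$ gives every deterministic algorithm expected cost at least $\beta$, then no randomized algorithm has a ratio below $\beta/\alpha$.

### 2.2 The dispatching problem

We will reduce routing to a problem without tours. *Jobs* arrive online, and job $j$ has a *site* $v_j\in V$. Let $B(v,r)$ be the set of depots within distance $r$ of $v$. For a set $J$ of jobs let $N_r(J)=\bigcup_{j\in J}B(v_j,r)$.

A job sequence is *$b$-feasible* if $|J|\le b\,|N_1(J)|$ for every set $J$ of its jobs. By the max-flow min-cut theorem, the jobs can then be assigned fractionally to depots within distance 1, with at most $b$ units per depot.

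A *dispatcher* with *range* $R$ and *load* $c$ is a deterministic online algorithm for $b$-feasible sequences. It assigns each job to a depot within distance $R$ of its site, and gives no depot more than $cb$ jobs. A *fractional* dispatcher may divide a job among several such depots.

## 3 Lower bounds for randomized algorithms

We construct regular graphs of large degree that can be traversed edge by edge so that the part near the current position is always a forest.

Let $G$ be a graph with ordered edges $e_1,\dots,e_p$. Distances between edges are measured in the line graph. For an integer $C\ge0$ put
$$F_i=\{e_t:\ t\ge i,\ \text{and } e_t \text{ is within distance } C \text{ of one of } e_1,\dots,e_i\}.$$
We call $G$ *$C$-thin* if every $F_i$ is a forest. Every graph is 0-thin.

The *lift* $\hat G$ has the vertices $(v,z)$ with $v$ a vertex of $G$ and $z\in\{0,1\}^p$. For each edge $e_i=vw$ and each $z$, it has a *copy* of $e_i$ that joins $(v,z)$ to $(w,z')$, where $z'$ is $z$ with bit $i$ flipped. The lift has the same degrees as $G$ and has $p2^p$ edges.

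Fix a string $z$. Let $S_i$ be the set of vertices whose string first differs from $z$ in position $i$, and let $S_{p+1}$ be the set of those with string $z$. Call an edge of $\hat G$ *$z$-admissible* if its ends lie in different sets $S_i$, or if it lies inside some $S_i$ and is a copy of an edge of $F_i$.

**Lemma 3.1** *If $G$ is $C$-thin, then the $z$-admissible edges form a forest for every $z$. Moreover, the edges of $\hat G$ can be ordered so that $\hat G$ is $(C+1)$-thin.*

*Proof.* Suppose that admissible edges form a cycle, and let $i$ be least such that the cycle meets $S_i$. Then $i\le p$, since no edge lies inside $S_{p+1}$. Every edge of the cycle with exactly one end in $S_i$ is a copy of $e_i\in F_i$. So the cycle either stays in $S_i$, or contains a piece that enters $S_i$ by a copy of $e_i$, runs inside $S_i$, and leaves by another copy of $e_i$.

Project the cycle or the piece to $G$. We obtain a walk in $F_i$ without immediate reversals that is closed or uses $e_i$ twice. This is impossible in a forest.

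For the second claim, let the *key* of an edge of $\hat G$ be the lexicographically larger of the strings at its ends. Order the edges by key, breaking ties arbitrarily. Let $f$ have key at least $z$ and be within distance $C+1$ of an edge $g$ with key at most $z$. It suffices to show that $f$ is $z$-admissible.

Suppose that $f$ lies inside $S_i$, so it is a copy of some $e_t$ with $t>i$. All strings of $S_i$ are then larger than $z$, so $g$ has no end in $S_i$. On a shortest path of edges from $f$ to $g$, the first edge not inside $S_i$ still has one end in $S_i$. It therefore differs from $g$ and is within distance $C$ of $f$. It is a copy of one of $e_1,\dots,e_i$, so $e_t\in F_i$. □

**Theorem 3.2** *For all $m$ and $\delta$ there is a finite metric space with $m$ depots in which every randomized online algorithm has competitive ratio $\Omega(\log^* m)$.*

*Proof.* Let $\Delta\ge2$. Start from the complete graph on $\Delta+1$ vertices and apply Lemma 3.1 $\Delta$ times. This gives a $\Delta$-regular, $\Delta$-thin graph $G$, say with $n$ vertices and $p$ edges.

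The depots are the vertices of $\hat G$, whose edges have length 1. To the midpoint of each edge attach $\delta$ leaves by edges of length 1. Use the shortest-path metric, with a large constant in place of infinite distances. The number of depots has iterated logarithm $O(\Delta)$, and further depots can be added far away. So it suffices to prove a lower bound of $\Delta/12$.

Choose $z\in\{0,1\}^p$ uniformly at random. Let $Z_s$ be the set of vertices whose string agrees with $z$ before position $s$. For an edge $e$ of $G$, let $s(e)$ be the least $s$ such that $e$ is within distance $\Delta$ of $e_s$.

All customers are released on the same day, in rounds $s=1,\dots,p$. In round $s$ we *request* every copy inside $Z_s$ of every edge $e$ with $s(e)=s$. To request an edge means to release a customer at each of its leaves.

A requested copy of $e$ inside $S_i$ has $s(e)\le i$, so it is $z$-admissible. Hence the requested edges form a forest, and each can be given to one of its ends so that no depot gets two. Serving one leaf per day shows $\mathrm{OPT}\le3$.

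Fix a deterministic algorithm, and say that it *fails* when its cost reaches $\Delta/2$. Before it fails, every depot has fewer than $\delta\Delta/4$ customers, since each customer contributes 2 to a tour. Also, customers of round $s$ go to depots in $Z_s$, because all other depots are at distance at least $\Delta$.

From the customer that causes the failure onward, we instead count each customer half for each end of its edge. This adds at most $\delta\Delta/2$ to the count of any depot.

With this accounting, round $s$ raises the average count on $Z_s$ by $\delta/n$ for each $e$ with $s(e)=s$. The set $Z_{s+1}$ is a random half of $Z_s$, independent of rounds $1,\dots,s$. So the expected final average on $Z_{p+1}$ is $\delta p/n=\delta\Delta/2$. It follows that
$$\delta\Delta/2\le\delta\Delta/4+\Pr[\text{failure}]\cdot\delta\Delta/2 .$$
The algorithm fails with probability at least $1/2$, and its expected cost is at least $\Delta/4$. Yao's Principle completes the proof. □

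## 4 Deterministic algorithms

### 4.1 Cutting the customers into short tours

In this subsection there are no depots or days, and we compare ourselves with tours of length at most 1. We assume that customers are at distinct points, since a repeated customer can join the class of its first occurrence.

Some customers become *centers*. A center $x$ has a radius $r(x)\in(0,1]$ and a growing *cell* $K(x)\ni x$. Its *weight* $w(x)$ is $r(x)$ plus the largest length that a minimum spanning tree of $K(x)$ has had so far. The cell is *open* while $w(x)<4$.

> **Algorithm** CELLS
> Let $z$ be the new customer and let $u$ be the most recent center with $d(z,u)\le r(u)/4$. If $u$ exists, $K(u)$ is open and $d(z,u)\le r(u)/16$, add $z$ to $K(u)$. Otherwise make $z$ a center with $K(z)=\{z\}$. Its radius is the minimum of 1 and the distance from $z$ to the nearest earlier customer.

Weights never decrease and stay below 5. Each arrival raises the total weight by at most 1.

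**Lemma 4.1** *Let $x$ and $y$ be centers, with $y$ the more recent one.*

1. *We have $d(x,y)\ge r(y)$, and $d(z,y)>r(y)/4$ for all $z\in K(x)$.*
2. *If $K(x)$ is open when $y$ arrives, then $d(x,y)\ge r(x)/24+r(y)/3$.*

*Proof.* Customers earlier than $y$ are at distance at least $r(y)$ from $y$. A later customer within $r(y)/4$ of $y$ cannot join $K(x)$, since $y$ is more recent. This proves the first claim.

We prove the second by induction on the arrival of $y$. If $d(x,y)>r(x)/16$, it follows from $d(x,y)\ge r(y)$. Otherwise $y$ was kept out of $K(x)$ by a center $u$, more recent than $x$, with $r(y)\le d(u,y)\le r(u)/4$. Then
$$d(x,y)\ge d(x,u)-\frac{r(u)}4\ge\frac{r(x)}{24}+\frac{r(u)}{12}\ge\frac{r(x)}{24}+\frac{r(y)}3.\qquad\square$$

**Lemma 4.2** *Let $U$ be a set of centers whose cells can be covered by $q\ge1$ tours of length at most 1. Then $w(U)\le112q$.*

*Proof.* Only centers in $U$ are considered. Replace $d$ by $\min\{d,1\}$. This changes no distance within a cell and keeps Lemma 4.1 true. The customers in the cells now have a single tour of length $T\le2q$. Embed them isometrically in some $\mathbb R^n$ with the maximum norm, and draw the tour as a closed polygon $\Gamma$.

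*Private regions.* Let $D(x)$ and $D^+(x)$ be the balls around $x$ of radius $r(x)/12$ and $r(x)/8$. Suppose that $y$ is more recent than $x$ and $D^+(y)$ meets $D(x)$. Then $r(y)\le r(x)/12+r(y)/8$, so $r(y)\le2r(x)/21$. Since $r(x)/12+r(y)/4<r(x)/8$, we get $D^+(y)\subseteq D^+(x)$.

We *charge* $y$ to the most recent such $x$, if there is one. Let $Q(x)$ be $D(x)$ minus the balls $D^+(y)$ of the centers charged to $x$.

The sets $Q(x)$ are disjoint. Indeed, let a point $p\in D(x)$ lie in $D^+(y)$ for some $y$ more recent than $x$, and take the oldest such $y$. If $y$ were charged to a center $x'$ between $x$ and $y$, we would have $p\in D^+(x')$, contrary to the choice of $y$. So $y$ is charged to $x$, and $p\notin Q(x)$. Hence the lengths $\ell(x)$ of the parts of $\Gamma$ in $Q(x)$ sum to at most $T$.

*Moats.* Fix $x$, and let $P$ be its cell at the moment when its minimum spanning tree was longest. Let $\nu(s)$ be the number of components of the graph on $P$ that joins points at distance at most $4s$. By Kruskal's algorithm,
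$$w(x)-r(x)=4\int_0^\infty(\nu(s)-1)\,ds .$$

Put $\varphi(p)=d(p,P)$, and suppose $\nu(s)\ge2$. Then $s<r(x)/64$. For each component $Z$, the polygon contains a point $p_Z$ at distance exactly $s$ from $Z$. These points lie in $D(x)$, satisfy $\varphi(p_Z)=s$, and are more than $2s$ apart.

If $p_Z\in D^+(y)$ for some $y$ charged to $x$, then $|s-\varphi(y)|\le r(y)/8$. By Lemma 4.1 we also have $s>r(y)/8$, so $D^+(y)$ contains no second point $p_{Z'}$. Therefore
$$\nu(s)-1\le\#\{p\in\Gamma\cap Q(x):\varphi(p)=s\}+\#\{y\text{ charged to }x:|s-\varphi(y)|\le r(y)/8\}.$$
Along $\Gamma$, the function $\varphi$ is piecewise linear and 1-Lipschitz. So the first term integrates to at most $\ell(x)$. Each $y$ contributes at most $r(y)/4$ to the integral of the second. Summing over $x$ gives
$$w(U)\le4T+2\sum_{x\in U}r(x).$$

*Radii.* Centers whose cells are no longer open have $r(x)\le w(x)/4$. On a tour through the centers of the open cells, each edge $xy$ has length at least $(r(x)+r(y))/24$ by Lemma 4.1. So their radii sum to at most $\max\{1,12T\}\le24q$. Altogether $w(U)\le8q+48q+w(U)/2$. □

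We now bundle cells. If a center $x$ has $r(x)<1$, its *parent* is the center whose cell contains a nearest earlier customer. Otherwise $x$ is a *root*, and it gets a private dummy parent with weight 0 and an empty cell.

A *group* is a set $H$ of centers with an *anchor* $a\notin H$ such that the parent of every member lies in $H\cup\{a\}$. The cells of $H\cup\{a\}$ are spanned by a tree of length at most $w(H)+5$.

> **Algorithm** SPLIT
> Process the new customer by CELLS. A new root starts a new group, and any other new center joins the group of its parent.
> If a group $H$ with anchor $a$ now has weight more than 19, take a deepest $v\in H\cup\{a\}$ whose proper descendants in $H$ weigh at least 5. Collect subtrees (within $H$) of children of $v$ until their union $H'$ weighs at least 5. Replace $H$ by two new groups: $H'$ with anchor $v$, and $H\setminus H'$ with anchor $a$.
> Every group ever created has its own *class*. Put the customer into the class of the group that now contains its cell.

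Each collected subtree weighs less than 10, and $w(H)\le20$. So both new groups are nonempty and weigh at most 15. Empty classes are ignored.

**Theorem 4.3** *Every class of SPLIT has a tour of length at most 48. Let $\mathcal C$ be a set of classes, and let $S$ be the set of customers within distance 50 of the first customer of some class in $\mathcal C$. If $q$ tours of length at most 1 cover $S$, then $|\mathcal C|\le57q$.*

*Proof.* When a class receives its last customer, its group weighs at most 19 and contains the cells of all its customers. Doubling a tree of length at most 24 gives the tour.

Roots are at distance at least 1 from each other, so a tour of length at most 1 contains at most one root. Hence at most $q$ classes in $\mathcal C$ belong to groups started by a root.

Every other class in $\mathcal C$ comes from the replacement of some group $H$, and each $H$ accounts for at most two classes. Let $U$ be the union of these groups $H$. Each of them gained more than 4 units of weight during its life, and each arrival raises the weight of only one group. So their number is at most $w(U)/4$.

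The first customer of the class is joined to a center of $H$ by a tree of length at most 24. The centers of $H$ are joined by a tree of length at most 25, and cells have radius at most $1/16$. So the cells of $U$ lie in $S$, and Lemma 4.2 gives $|\mathcal C|\le q+2\cdot112q/4$. □

### 4.2 Algorithms for one depot and for the Euclidean plane

**Proposition 4.4** *Let $b=171\lceil\delta/2\rceil$. Suppose that for every rescaling of the metric on $V$ there is a dispatcher for $b$-feasible sequences with range $R\ge1$ and integer load $c$. Then the routing problem has a deterministic $O(cR)$-competitive algorithm.*

*Proof.* Customers located at a depot are served from there at no cost, so we ignore them.

Cut the days into blocks of $\tau=\lceil\delta/2\rceil$ days. Customers released in one block are served in the next, which is allowed since $2\tau-1\le\delta$. Blocks are handled independently. An optimal solution serves the customers released in one block on at most $3\tau$ different days.

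Suppose first that we know a bound $\gamma\ge\mathrm{OPT}$, and scale so that $\gamma=1$. Every customer is then within $1/2$ of a depot. Run SPLIT. When a class gets its first customer, create a job whose site is a depot nearest to that customer.

Consider a set $J$ of these jobs and the corresponding set $S$ of Theorem 4.3. The optimal tours that meet $S$ start in $N_{51}(J)$. Therefore
$$|J|\le57\cdot3\tau\,|N_{51}(J)|.$$
So the job sequence is $b$-feasible once distances are divided by 51.

The dispatcher chooses a depot for each class, and each depot spreads its classes cyclically over the $\tau$ days. A technician then has at most $171c$ classes per day, each costing at most $48+1+102R$. The cost is $O(cR)\gamma$.

In general, start with $\gamma$ equal to twice the distance from the first customer to $V$, which is at most OPT. Suppose that a customer is farther than $\gamma/2$ from $V$, or would make the job sequence infeasible. Then double $\gamma$ and start afresh with this customer. This never happens once $\gamma\ge\mathrm{OPT}$. Tours from different phases can be concatenated, and the values of $\gamma$ sum to at most $4\,\mathrm{OPT}$. □

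**Theorem 4.5** *There are deterministic algorithms whose competitive ratio is an absolute constant for one depot in any metric space, and for any number of depots in the Euclidean plane.*

*Proof.* With one depot, dispatching is trivial.

In the plane, use a grid of half-open unit squares. Among the squares that contain a depot of $B(v_j,1)$, job $j$ chooses one with the most depots. Each square spreads its jobs cyclically over its depots.

Let $J$ be the set of jobs choosing a square with $n$ depots. Then $N_1(J)$ meets at most 25 squares, each with at most $n$ depots, so $|J|\le25bn$. This dispatcher has range 3 and load 25. Apply Proposition 4.4. □

### 4.3 Fractional dispatching

The next theorem is the core of our main result. Its load bound is large, and we reduce it in Section 4.4.

**Theorem 4.6** *Let $m\ge2$ and $0<b\le2$. In every metric space on $m$ depots there is a fractional dispatcher for $b$-feasible sequences with range $2^{O(\log^* m)}$ and load $2^{2^{O(\log^* m)}}$.*

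**Duality.** A feasible sequence has at most $2m$ jobs. Encode sites in binary, and consider the complete binary tree of depth $p_0=2m\lceil\log m\rceil$. A node that encodes a nonempty $b$-feasible sequence carries the last job of that sequence, and we identify the job with the node. The jobs on any path from the root form a $b$-feasible sequence.

A fractional dispatcher of range $C$ chooses, for each job $j$ in the tree, a distribution on $B(v_j,C)$. It tries to minimize the largest amount that one depot receives along one path. This is a linear program. By the minimax theorem, its value is the maximum of
$$\sum_j\ \min_{u\in B(v_j,C)}\mu_u(j)\tag{1}$$
over all families $(\mu_u)_{u\in V}$ of measures on the leaves with total mass 1. Here $\mu_u(n)$ is the mass of the leaves in the subtree of $n$. By continuity, we may assume that every $\mu_u$ has positive mass.

**Smoothing.** Replace each bit by $N$ independent noisy copies, each correct with probability $2/3$. Choose an odd $N=O(\log p_0)$ such that majority decoding recovers all $p_0$ bits with probability at least $1/2$. In the new tree, of depth $p=Np_0$, a node at a depth divisible by $N$ carries the job of the node to which it decodes, if there is one. The jobs on each path still form a feasible sequence.

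Pass each $\mu_u$ through this noise. If $n$ decodes to $j$, the new mass of $n$ is at least $\mu_u(j)\Pr[n\mid j]$. Hence (1) drops by at most a factor of 2. Moreover, every child now has at least a third of its parent's mass. From here on we work with the new tree and the new measures.

**Notation.** We say that $n'$ is *below* $n$ if it lies in the subtree of $n$, which includes $n$ itself. An *antichain* is a set of nodes none of which is below another. Put
$$f_h^v(n)=\min_{u\in B(v,h)}\mu_u(n).$$
These functions are positive and *superadditive*: the value at a node is at least the sum of the values at its children. Each child has at least a third of its parent's value. Furthermore,
$$f^v_{h+\rho}\le f^{v'}_h\quad\text{whenever }d(v,v')\le\rho.\tag{2}$$

For a superadditive $f$ and a set $A$ of nodes, let $f[A\mid n]$ be the sum of $f$ over the topmost nodes of $A$ in the subtree of $n$. We write $f[A]$ when $n$ is the root. The total value of any antichain lying below these topmost nodes is at most $f[A\mid n]$. In particular, $f[A\mid n]$ is monotone in $f$ and $A$, and subadditive in $A$.

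Let $P_0=p+1$ and $P_{k+1}=\lfloor\log P_k\rfloor+1$. Let $L=O(\log^* m)$ be the first index with $P_L\le2$. Define
$$\rho_L=0,\qquad\rho_k=2\rho_{k+1}+2,\qquad s_0=2,\qquad s_{k+1}=s_k+\rho_k,$$
and put $W=s_L\le2^{L+2}$ and $E=6\cdot2^L$.

We first treat jobs whose terms vary little over a range of radii. Feasibility bounds the total value of jobs that are all evaluated at one depth of the tree. We want to choose depths so that each depot is charged for only a few of them. Each round of the proof replaces a label by the position of one of its binary digits.

**Lemma 4.7** *Let $r\ge0$ and $\kappa\ge1$, and write $g^v_h=f^v_{r+h}$. Let $\mathcal J$ be a set of jobs with $g_0^{v_j}(j)\le\kappa\,g_W^{v_j}(j)$. Let $\mathcal J_u$ consist of those with site in $B(u,1)$. Then*
$$\sum_{j\in\mathcal J}g_0^{v_j}(j)\le b\,(8\kappa)^E\sum_{u\in V}g_1^u[\mathcal J_u].$$

*Proof.* Put $\Lambda_L=\kappa$ and $\Lambda_k=8\Lambda_{k+1}^2$, so that $8\Lambda_k=(8\kappa)^{2^{L-k}}$.

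*Labels.* We define labels $\chi_k(v,n)\in\{1,\dots,P_k\}$ for all depots $v$ and nodes $n$. Let $\chi_0(v,n)$ be one plus the depth of $n$.

An *$\ell$-gap* is the set of integers strictly between two consecutive multiples of $2^\ell$. For a set $I$ of integers put
$$\mathrm{Out}^h_k(v,I)=\{n:\ \chi_k(v',n)\notin I\text{ for some }v'\in B(v,h)\}.$$
With $\rho=\rho_{k+1}$, let $\chi_{k+1}(v,n)$ be the least $\ell\ge1$ such that $\chi_k(v,n)$ lies in an $\ell$-gap $I$ with
$$g^v_{s_k+\rho}\big[\mathrm{Out}^{\rho+2}_k(v,I)\mid n\big]<\frac{g^v_{s_k+\rho}(n)}{4\Lambda_{k+1}}.\tag{3}$$
If this test holds for $\ell$, it holds for all larger values. It holds whenever $2^\ell>P_k$, so $\chi_{k+1}\le P_{k+1}$.

For an integer $i$, the *low set* consists of the nodes $n'$ with $\chi_k(v',n')\le i$ for some $v'\in B(v,\rho_k)$. The *high set* is defined in the same way with $\ge i$. A node $n$ *$k$-straddles $i$ for $v$* if both sets $Y$ satisfy
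$$g^v_{s_k}[Y\mid n]\ge g_0^v(n)/\Lambda_k .$$

*Claim.* Fix $k$ and $i$. For each $v$, let $A(v)$ be a set of nodes that $k$-straddle $i$ for $v$, and put $A_u=\bigcup_{v\in B(u,1)}A(v)$. Then, summing over all jobs $j$,
$$\sum_jg_0^{v_j}[A(v_j)\mid j]\le c_k\,b\sum_ug_1^u[A_u],\tag{4}$$
where $c_0=\Lambda_0$ and $c_{k+1}=9\Lambda_kc_k$.

The claim implies the lemma. Each $j\in\mathcal J$ $L$-straddles its own label $\chi_L(v_j,j)\in\{1,2\}$ for $v_j$, because $j$ lies in both sets. Apply (4) once for each of the two labels. Since $9\Lambda_k\le(8\Lambda_k)^2$, we have $2c_L\le2(8\kappa)^{5\cdot2^L}\le(8\kappa)^E$.

*Base case.* A node $n\in A(v)$ has depth at most $i-1$. Moreover, $g_0^v(n)$ is at most $\Lambda_0$ times the sum of $g_2^v(n')$ over the nodes $n'$ of depth $i-1$ below $n$.

Fix such a node $n'$. The jobs that use it lie on one path, so they can be assigned fractionally within distance 1, with at most $b$ units per depot. If part of job $j$ goes to $u$, then $g_2^{v_j}(n')\le g_1^u(n')$, and $n'$ is below a node of $A_u$. Summing over $n'$ gives (4).

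*Induction step.* Let the nodes of $A(v)$ $(k+1)$-straddle $\ell$. We may assume $\ell\ge1$, since otherwise the sets are empty. Abbreviate
$$\rho=\rho_{k+1},\qquad\Lambda=\Lambda_{k+1},\qquad s=s_{k+1}=s_k+2\rho+2,$$
and drop the index $k$ from Out.

The three *marks* of an $\ell$-gap are its midpoint and the two multiples of $2^\ell$ next to it. A node $n$ is *good for $v$* if $g_0^v(n)\le2\Lambda g_s^v(n)$. It is *confined to the $\ell$-gap $I$ for $v$* if
$$g^v_{s-2}\big[\mathrm{Out}^2(v,I)\mid n\big]\le g_s^v(n)/2.\tag{5}$$
In that case $n\notin\mathrm{Out}^2(v,I)$, and in particular $\chi_k(v,n)\in I$.

For each integer $i$, let $A^i(v)$ be the set of nodes $z$ with the following three properties.

- The node $z$ is below a node of $A(v)$.
- It $k$-straddles $i$ for $v$.
- Either $z$ or a child of $z$ is good for $v$ and confined for $v$ to an $\ell$-gap with mark $i$.

We will prove
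$$\sum_ig_0^v[A^i(v)\mid n]\ge\frac{g_0^v(n)}{2\Lambda}\qquad\text{for all }n\in A(v),\tag{6}$$
$$\sum_ig_1^u[A^i_u]\le36\Lambda\,g_1^u[A_u]\qquad\text{for all }u\in V.\tag{7}$$
Apply the induction hypothesis to each family $A^i$. Then (6) and (7) give (4) with $c_{k+1}=72\Lambda^2c_k=9\Lambda_kc_k$.

*Proof of (6).* Fix $n\in A(v)$. Straddling implies $g_s^v(n)\ge g_0^v(n)/\Lambda$, so $n$ is good.

**Case 1:** $n$ is confined to some $\ell$-gap $I$.

We show that $n$ $k$-straddles a mark of $I$, which gives (6). This is clear if $\chi_k(v,n)$ is the midpoint of $I$. Otherwise $\ell\ge2$, and $\chi_k(v,n)$ lies in an $(\ell-1)$-gap $I'$ between two marks of $I$. Put $O=\mathrm{Out}^{\rho_k}(v,I')$.

Let $n'$ be a topmost node below $n$ in the high set for $\ell$. Thus $\chi_{k+1}(v',n')\ge\ell$ for some $v'\in B(v,\rho)$. Either $\chi_k(v',n')\notin I'$, in which case $n'\in O$, or (3) fails for $v'$, $n'$ and $I'$. We have
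$$\mathrm{Out}^{\rho+2}(v',I')\subseteq O\qquad\text{and}\qquad g^v_{s_k}\ge g^{v'}_{s_k+\rho}\ge g^v_s,$$
the latter by (2). So in both cases $g^v_{s_k}[O\mid n']\ge g_s^v(n')/(4\Lambda)$. Summing over $n'$ yields
$$g^v_{s_k}[O\mid n]\ge g_0^v(n)/(4\Lambda^2).$$
Now $O$ is the union of the low set of the mark just below $I'$ and the high set of the mark just above it. One of these two sets has value at least $g_0^v(n)/\Lambda_k$. The opposite set for that mark contains $n$ itself. So $n$ straddles that mark.

**Case 2:** $n$ is not confined to any $\ell$-gap.

By superadditivity of $g_0^v$, the topmost nodes below $n$ that are not good have total $g_s^v$-value at most $g_0^v(n)/(2\Lambda)$. Consider the topmost nodes $n'$ below $n$ in the low set for $\ell$, and keep those for which the whole path from $n$ to $n'$ is good. Their total $g_s^v$-value is at least $g_0^v(n)/(2\Lambda)$.

Each such $n'$ is confined. Indeed, (3) holds at $n'$ for some $v'\in B(v,\rho)$ and some $\ell$-gap $I$. We have
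$$\mathrm{Out}^2(v,I)\subseteq\mathrm{Out}^{\rho+2}(v',I)\qquad\text{and}\qquad g^v_{s-2}\le g^{v'}_{s_k+\rho}\le g_0^v .$$
So the left side of (5) at $n'$ is less than $g_0^v(n')/(4\Lambda)\le g_s^v(n')/2$.

Take the first confined node on each of these paths. These nodes form an antichain of total $g_s^v$-value at least $g_0^v(n)/(2\Lambda)$. Let $y$ be one of them, confined to $I$, and let $z$ be its parent. Both nodes are good, and $z$ is below $n$ and not confined. We claim that $z$ $k$-straddles one of the two outer marks of $I$.

- Suppose $\chi_k(v,z)\in I$. The failure of (5) gives $g^v_{s_k}[\mathrm{Out}^{\rho_k}(v,I)\mid z]\ge g_0^v(z)/(4\Lambda)$. We conclude as in Case 1.
- Suppose $\chi_k(v,z)\notin I$. For one outer mark, $z$ lies in one of the two sets and $y$ in the other. Both nodes have $g^v_{s_k}$-value at least $g_s^v(z)/3\ge g_0^v(z)/(6\Lambda)$.

So each $y$ is below a node of some $A^i(v)$ in the subtree of $n$. Since the nodes $y$ form an antichain, (6) follows.

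*Proof of (7).* Put $h=g^u_{s-1}$. For $v\in B(u,1)$, inequality (2) gives $g_s^v\le h\le g^v_{s-2}$. Let $M_I$ be the set of nodes below a node of $A_u$ that are good and confined to $I$ for some $v\in B(u,1)$.

Each topmost node $z$ of $A_u^i$ is equal to, or is the parent of, a node $y\in M_I$ for some gap $I$ with mark $i$. For the corresponding $v$,
$$g_1^u(z)\le g_0^v(z)\le3g_0^v(y)\le6\Lambda\,h(y).$$
For fixed $i$ these nodes $y$ form an antichain, and each gap has three marks. So the left side of (7) is at most $18\Lambda\sum_Ih[M_I]$.

Let $y\in M_I$ with witness $v$, and let $y'\in M_{I'}$ with witness $v'$, where $I'\ne I$. Since $d(v,v')\le2$ and $\chi_k(v',y')\in I'$, we have $y'\in\mathrm{Out}^2(v,I)$. In particular, the sets $M_I$ are disjoint.

Now consider the set $M$ of all nodes that are topmost in some $M_I$. The nodes of $M$ strictly below a node $y\in M$ belong to other gaps than $y$. By (5), the topmost among them have total $h$-value at most $h(y)/2$. So the total value halves from each generation of $M$ to the next, and
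$$\sum_Ih[M_I]\le2h[A_u]\le2g_1^u[A_u].$$
This proves (7) and the lemma. □

*Proof of Theorem 4.6.* Let $C=1+2EW$. We bound the sum of $f_C^{v_j}(j)$ over all jobs.

For a job $j$, abbreviate $f_h=f_h^{v_j}(j)$ and put $a=\lfloor\log(f_1/f_C)\rfloor$. Among the $2E$ values $r=1,\,1+W,\,\dots,\,1+(2E-1)W$, there is one with
$$f_r/f_{r+W}\le\kappa:=2^{(a+1)/(2E)}.$$
Choose such an $r$, and put $a'=\lfloor\log(f_r/f_C)\rfloor\in\{0,\dots,a\}$.

Let $\mathcal J$ be the set of jobs with a given triple $(r,a,a')$. Each $j\in\mathcal J_u$ satisfies
$$f^u_{r+1}(j)\le f_r\le2^{a'+1}f_C\le2^{a'+1-a}\mu_u(j).$$
Also $f_r\ge2^{a'}f_C$, and the measures have total mass 1. So Lemma 4.7 gives
$$\sum_{j\in\mathcal J}f_C^{v_j}(j)\le b\,8^E\,2^{(a+1)/2}\,2^{1-a}.$$
For each $a$ there are at most $2E(a+1)$ triples. Summing over $a$ shows that (1) is $O(E8^E)\,b$. Since $E$ and $W$ are $2^{O(\log^* m)}$, the theorem follows. □

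### 4.4 Algorithms for general metric spaces

It remains to lower the load and to round. Both are made possible by first running a greedy rule. Let $b$ and $t$ be positive integers.

> **Algorithm** FILTER$_t$
> Take a least loaded depot in $B(v_j,1)$. If it holds fewer than $2tb$ jobs, assign $j$ to it. Otherwise reject $j$.

**Lemma 4.8** *On a $b$-feasible sequence, every set $J$ of rejected jobs satisfies*
$$|N_{2t+1}(J)|\ge2^t|N_1(J)|\ge2^t|J|/b .$$

*Proof.* We construct sets $U_i\subseteq N_{2i+1}(J)$ with $|U_i|\ge2^i|N_1(J)|$ in which every depot holds at least $2b(t-i)$ jobs. Start with $U_0=N_1(J)$.

Given $U_i$ with $i<t$, take from each of its depots the $2b$ jobs that raised the load from $2b(t-i-1)$ to $2b(t-i)$. Call this set $J'$, and let $U_{i+1}=N_1(J')$. Feasibility gives $|U_{i+1}|\ge2|U_i|$. By the greedy rule, every depot of $U_{i+1}$ holds at least $2b(t-i-1)$ jobs. □

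**Theorem 4.9** *For $m\ge2$ depots in an arbitrary metric space, there is a deterministic online algorithm with competitive ratio*
$$2^{O(\log^* m)}\Big(1+\log^+\frac{\log m}{\delta}\Big)^2 .$$
*This is $2^{O(\log^* m)}$ for $\delta\ge\log m$, and at most $(\log\log m)^{2+o(1)}$ for every $\delta$.*

*Proof.* We build a dispatcher for $b=171\lceil\delta/2\rceil$. Let $C\ge1$ and $c_*\ge1$ be the range and load bounds of Theorem 4.6. Let $t$ be the least integer with
$$2^t\ge\max\{4c_*,\ (\log m)/b\}.$$
Run FILTER$_t$. By Lemma 4.8, the rejected jobs are $b'$-feasible for $b'=2^{-t}b$, once distances are divided by $2t+1$. We use this rescaled metric in the next step only.

*Fractional assignment.* If $b'\le2$, give the rejected jobs to the dispatcher of Theorem 4.6. Otherwise divide the rejected jobs at each site into consecutive batches of size $\lceil b'\rceil$. Pass on only the first job of each batch, and assign the others in the same proportions.

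The jobs passed on are 2-feasible. Indeed, in any set $J$ of them, at most $|N_1(J)|$ belong to incomplete batches, and at most $|N_1(J)|$ to complete ones.

In both cases each depot receives at most $4c_*b'\le b$ units. In the original metric, the range is $R=(2t+1)C$.

*Districts.* Call a depot $u$ *rich* if $b\,|B(u,2R)|\ge\log m$. Lemma 4.8 gives $|B(v_j,R)|\ge2^t$ for every rejected job $j$. So only rich depots receive fractional units.

In advance, choose a maximal set of rich depots at pairwise distance more than $4R$. Every depot within $4R$ of a chosen one joins the *district* of a nearest chosen one. Every rich depot then lies in a district. Each district $D$ has diameter at most $8R$ and satisfies $b|D|\ge\log m$.

*Rounding.* Let $\phi_D\le b|D|$ be the fractional amount that $D$ has received so far, and let $n_D$ be the number of rejected jobs actually sent to it. Put
$$\Phi=\sum_D2^{n_D}e^{-\phi_D}.$$
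Suppose that the next job gives the fraction $x_D$ to $D$. Sending it to $D$ with probability $x_D$ would multiply the term of $D$ by $(1+x_D)e^{-x_D}\le1$ in expectation. So there is a district with $x_D>0$ for which $\Phi$ does not increase, and we send the job there.

Hence $\Phi\le m$ at all times, and
$$n_D\le\log m+\phi_D\log e\le3b|D| .$$
Each district spreads its jobs cyclically over its depots.

The resulting dispatcher has range $9R$ and load $2t+3$. Proposition 4.4 gives a competitive ratio of $O(t^2C)$. Finally, $C=2^{O(\log^* m)}$ and $t\le2^{O(\log^* m)}+\log^+((\log m)/\delta)$. □

## 5 Conclusion

When the longest tour is minimized, irrevocable appointments cost only a constant factor for a single depot, and for any number of depots in the Euclidean plane. In general metric spaces the loss is unbounded. For $\delta\ge\log m$ it lies between $\Omega(\log^* m)$ and $2^{O(\log^* m)}$.

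We have not closed this last gap. For windows shorter than $\log m$ our upper bound is weaker, and the additional loss arises only in the rounding step. It is also open whether the ratio of Theorem 4.9 can be achieved in polynomial time.
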